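# How Many Prosumers Does Energy Sharing Need to Match the Flexibility of Centralized Dispatch?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absorbable region of an energy sharing market is the set of renewable outputs at which an equilibrium exists. Chen, Wei, Wang, Zhou and Catalão showed that it equals the dispatchable region when users take prices as given, and they justified this assumption by the large number of users. This paper determines how large that number must be when users anticipate prices. On a radial network with $m$ buses and $N$ prosumers per bus, the lost volume is $O(m/\sqrt N)$, and this order is attained. Hence $N\gg m^2$ is necessary and sufficient in the worst case. Meshed networks can be exponentially worse. We construct one with $O(\log N)$ lines on which every output is dispatchable and none is absorbable. For markets with a common quadratic coefficient and inactive demand limits, we show that such a collapse needs $\Omega(\log N)$ lines, and that polynomially many prosumers suffice when the line reactances are comparable.

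## Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ L$ | Numbers of buses and lines |
| $\beta_l,\ F_l$ | Susceptance and flow limit of line $l$ |
| $\Lambda$ | Ratio of the largest to the smallest susceptance |
| $n_i,\ N$ | Number of users at bus $i$; lower bound on prosumers per bus |
| $d_k^f,\ d_k,\ w_k$ | Fixed demand, elastic demand and renewable output of user $k$ |
| $q_k,\ b_k$ | Purchase and bid of user $k$ |
| $x_i,\ B_i,\ \omega_i$ | Sums of $q_k$, $b_k$ and $w_k$ over bus $i$ |
| $a,\ \lambda_i$ | Market sensitivity; price at bus $i$ |
| $W_c,\ W_a$ | Dispatchable region; absorbable region under price anticipation |

## I. Introduction

A microgrid with distributed wind and solar units must operate over a whole range of outputs. Under central control this ability is described by the dispatchable region [2]. A market must also have an equilibrium, so reference [1] introduced the *absorbable region*, the set of outputs at which one exists. It proved that its energy sharing mechanism absorbs the entire dispatchable region.

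That result treats users as price takers, because one bid hardly moves the price in a large market. However, a small price impact can destroy an equilibrium, and existence of an equilibrium is what the absorbable region records.

Earlier work on this difficulty falls into two groups. The first studies particular markets. Without line limits, strategic energy sharing has an equilibrium whenever dispatch is feasible [3]. With line limits, the market can fail or have many equilibria [4], [5]. Nonexistence caused by congestion is known for Cournot competition [6] and for nodal pricing [7]. Reference [8] characterizes the capacities of a radial network for which the *uncongested* Cournot equilibrium survives. Reference [9] computes equilibria by assuming a congestion pattern and checking it afterwards.

The second group obtains existence from additional structure. Examples are price regulation [4], [5], an operator who moves simultaneously with the bidders [10], [11], and supply functions submitted before sufficiently dispersed demand shocks [12]. In general equilibrium theory, regular competitive equilibria are limits of Cournot equilibria of large economies [13]. To our knowledge, none of these works measures the set of operating conditions without an equilibrium, or relates its size to the network.

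This paper does so for the unmodified mechanism of [1]. It makes two contributions.

1) **Radial networks.** We give an existence test that covers every congestion pattern, general strongly convex disutilities and binding demand limits. Its safety margin depends on neither the network nor the number of users. The test bounds the lost volume by $O(m/\sqrt N)$, and a feeder attains this order.

2) **Meshed networks.** Every fixed network loses $O(1/\sqrt N)$. Nevertheless, $L$ lines can destroy all flexibility even with $2^{\Omega(L)}$ prosumers per bus. For the homogeneous markets of Definition 3, $2^{O(L)}$ prosumers per bus always suffice, and so do polynomially many in $L$ and $\Lambda$.

Section II describes the game. Section III gives the upper bounds on the loss, and Section IV gives the two constructions. Section V concludes. All proofs are in the Appendix.

## II. Energy Sharing with Price Anticipation

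### A. Problem description

Consider a connected stand-alone network with $m\ge2$ buses and positive, finite line limits. User $k$ chooses $d_k\in[\underline d_k,\overline d_k]$, has disutility $f_k(d_k)$, and buys
$$q_k=d_k^f+d_k-w_k .$$
Consumers have $w_k=0$. Let $Y$ be the Laplacian weighted by the susceptances. Under DC power flow, the deliverable net demands $x$ form the polytope
$$\mathcal P=\{Y\theta:\ \beta_l|\theta_i-\theta_j|\le F_l\ \text{ for every line } l=ij\}.$$
Centralized dispatch solves
$$\min_d\ \sum_k f_k(d_k)\quad\text{s.t.}\quad \underline d_k\le d_k\le\overline d_k,\quad x\in\mathcal P. \tag{1}$$

Two assumptions are used throughout.

**A1.** Each bus has at least $N\ge2$ prosumers. Their outputs $w$ range over a cube $\Omega$, whose side is the unit of power. Moreover, $|q_k|\le\bar q$ for all $w\in\Omega$ and all admissible $d_k$.

**A2.** Each $f_k$ is twice differentiable with $f_k''\ge\mu>0$, and $a\mu\ge1$.

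A2 follows from the convergence condition C1 of [1]. Our bounds use the quantity
$$\kappa=\bar q/(a\mu),$$
which is at most the bound $\bar q$ on a single user's trade.

### B. The sharing game

The clearing rule is that of [1]. User $k$ bids $b_k$ and receives $q_k=b_k-a\lambda_k$. The operator minimizes $\sum_k\lambda_k^2$ subject to $x\in\mathcal P$.

Thus $q$ is the projection of $b$ onto a polyhedron, and the outcome is continuous and piecewise affine in $b$. Users at one bus receive the same price. The outcome is the unique solution of
$$B_i=x_i+an_i\lambda_i\ \ \forall i,\qquad x\in\mathcal P,\qquad\lambda\in\mathcal N(x), \tag{2}$$
where $\mathcal N(x)$ is the normal cone of $\mathcal P$ at $x$. On a tree, $\lambda\in\mathcal N(x)$ says that a line whose ends have different prices is saturated toward the higher price.

**Definition 1** (Generalized Nash Equilibrium). A bid profile is a *GNE* at $w$ if all resulting demands are admissible and no user can lower $f_k(d_k)+\lambda_kq_k$ by another bid that keeps its own demand admissible. The market is cleared again after the change of bid.

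The last requirement is the difference from [1]. It is the notion of anticipation used in [3]–[5].

### C. Properties of the GNE

Let $D_k(v)$ minimize $f_k(d)+vd$ over $[\underline d_k,\overline d_k]$. This function is nonincreasing and $1/\mu$-Lipschitz. Put $\bar s_i=1/(a(n_i-1))$.

**Lemma 1.** Let a user at bus $i$ change its bid by $t$, and let $u$ be the resulting change in its purchase.

(i) The number $u$ lies between $(1-1/n_i)t$ and $t$. The price change $\Delta\lambda_i$ is a continuous piecewise linear function of $u$ with slopes in $[0,\bar s_i]$, and this function is the same for all users at bus $i$. Denote its left and right slopes at zero by $s_i^-$ and $s_i^+$.

(ii) At a GNE, each user $k$ at bus $i$ has $d_k=D_k(\lambda_i+s_kq_k)$ for some $s_k$ between $s_i^-$ and $s_i^+$. If $d_k$ is interior to its range, then $(s_i^+-s_i^-)q_k\ge0$.

(iii) Suppose that every bus has a number $s_i\in[0,\bar s_i]$ such that $d_k=D_k(\lambda_i+s_iq_k)$ for its users, and $\Delta\lambda_i=s_iu$ whenever $|u|\le2\kappa$. Then the profile is a GNE.

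The proof is in Appendix A. Part (ii) explains why flexibility is lost: a bus with both an interior buyer and an interior seller cannot be in equilibrium at a kink of the price.

## III. Flexibility under Price Anticipation

### A. Absorbable region

**Definition 2** (Flexibility Loss). Let $W_c$ be the set of $w\in\Omega$ for which (1) is feasible. Let $W_a\subseteq W_c$ be the set of $w\in\Omega$ at which a GNE exists. The *flexibility loss* is
$$\mathrm{Loss}=\mathrm{vol}(W_c\setminus W_a).$$

The set $W_a$ is a projection of a Borel set, so it is Lebesgue measurable. Since $\Omega$ has volume one, the loss is also a probability under independent uniform outputs. For price takers the corresponding loss is zero [1].

### B. Radial networks

For $w\in W_c$, delete the limit of line $l$ alone and solve (1) again. Let $\phi_l(w)$ be the resulting flow on $l$.

**Proposition 1.** On a radial network, an output $w\in W_c$ belongs to $W_a$ whenever
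$$\big|\,|\phi_l(w)|-F_l\,\big|>8\kappa\quad\text{for every line } l. \tag{3}$$
Moreover,
$$\mathrm{Loss}\le 91\,\kappa\,\frac{m-1}{\sqrt N}.$$

The proof is in Appendix B. Condition (3) allows any number of congested lines. It excludes only those lines that are within a few individual trades of switching between congested and uncongested.

### C. Meshed networks

**Definition 3** (Homogeneous Market). A market is *homogeneous* if:

- every bus has exactly $N$ users, all of them prosumers;
- $f_k''\equiv\mu$ for all $k$, with arbitrary linear coefficients;
- for all $w\in W_c$, each optimal demand in (1) is more than $2\kappa\sqrt{m/N}$ from the ends of its range.

**Proposition 2.** (a) On every network, $\mathrm{Loss}\le K\kappa/\sqrt N$, where $K$ depends only on the graph and its susceptances.

(b) For a homogeneous market one can take
$$K=160\,m^{3/2}L^2\min\{\Lambda,\,3^L\}.$$

The proof is in Appendix C. Section IV-C shows that $K$ cannot be bounded by a polynomial in the size of the network alone.

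**Remark on the equilibrium concept:** As in [1], absorbability refers to exact pure equilibria. At the price-taking bids, inequality (A.1) with $s_i=0$ shows that no user can gain more than $\mu\kappa^2/(2(N-1)^2)$. The loss therefore measures the outputs at which exact best-response bidding has no rest point. It does not measure a welfare gap.

## IV. Case Studies

This section gives two worst-case systems, both analyzed exactly.

### A. Common setting

Let $a=1$, and place $N\ge100$ prosumers at each bus. Fix nominal net demands $x^0\in\mathcal P$ with $|x_i^0|\le N$, and price offsets $\pi_i$. A user at bus $i$ has
$$f_k(d)=d^2-\pi_id,\qquad d_k\in[-2,2],\qquad q_k=\tau_k+d_k-\xi_k,$$
where $\xi_k\in[-\frac12,\frac12]$ is the deviation of its output from the forecast. Here $d_k$ is measured from the middle of its range. With a forecast of $5$, elastic demand $d_k+2$ and fixed demand $3+\tau_k$, all physical quantities are nonnegative.

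Each bus has one *buyer* with $\tau_k=3$ and one *seller* with $\tau_k=-3$. Its other users have $\tau_k=x_i^0/(N-2)$. The buyer always has $q_k\ge\frac12$, and the seller always has $q_k\le-\frac12$.

A1 and A2 hold with $\mu=2$, $\bar q=5.5$ and $\kappa=2.75$. The choice $d_k=\xi_k$ gives $x=x^0$, so $W_c=\Omega$.

### B. A radial feeder

Let $m$ be even, and arrange the buses in a path $S_1,T_1,\dots,S_{m/2},T_{m/2}$. Each line $S_jT_j$ has limit $N$, and each line $T_jS_{j+1}$ has limit $1$. Set $\pi_{S_j}=\pi_{T_j}=7j$. Let $x^0$ be the net demand when all lines are saturated from left to right.

**Proposition 3.** This feeder has $W_c=\Omega$ and
$$\mathrm{Loss}\ge1-\exp\!\Big(-\frac{m}{14\sqrt N}\Big).$$

The proof is in Appendix D. By Propositions 1 and 3, the worst radial loss at this value of $\kappa$ has order $\min\{1,m/\sqrt N\}$. It tends to zero if $N/m^2\to\infty$, and to one if $N/m^2\to0$.

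### C. A meshed ladder

Put
$$\ell=\lfloor2\log_2N\rfloor+8,\quad m=2\ell+2,\quad R_j=N2^{-j},\quad h=2R_\ell,\quad \epsilon=\frac{h^2}{10^5mN^2}.$$
The buses are $S_j$ and $T_j$ for $0\le j\le\ell$. The lines are as follows, with $0\le j<\ell$.

| Line | Susceptance | Limit |
|---|---|---|
| $S_0T_0$ | $1$ | $N$ |
| $S_jS_{j+1}$ and $T_jT_{j+1}$ | $\epsilon$ | $\epsilon R_j/2$ |
| $S_jT_{j+1}$ and $T_jS_{j+1}$ | $\epsilon$ | $\epsilon(N-R_j/2)$ |

Let $x^0=0$ and write $y_j=\theta_{S_j}-\theta_{T_j}$. Choose $\pi$ so that
$$N\pi^{\top}Y\theta=\sum_{j=1}^{\ell}2R_jy_j\quad\text{for all }\theta. \tag{4}$$
This is possible because the right side vanishes on constant vectors, which form the kernel of the symmetric matrix $Y$.

**Proposition 4.** For every $N\ge100$, this network has maximum degree four and at most $8\log_2N+33$ lines, and
$$W_c=\Omega,\qquad W_a=\emptyset .$$

The proof is in Appendix E. Each level of the ladder halves the spacing of the kinks in the price at $S_0$. Once the spacing is a small multiple of $1/N$, either the buyer or the seller can always profit by moving to a nearby kink.

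For large $N$ this market is homogeneous, because its centralized demands satisfy $|d_k|\le1.6$. By Proposition 2(b), a homogeneous example with bounded $\kappa$ needs $\Omega(\log N)$ lines, so the size of the ladder is optimal up to a constant factor. Its susceptances are very uneven, with $\Lambda=O(N^4\log N)$. Some such spread is unavoidable: with $O(\log N)$ lines, Proposition 2(b) requires $\Lambda\ge N^{1/2-o(1)}$.

**Remark on relevant works:** The ladder is a phase-angle analogue of Zadeh's networks with exponentially many breakpoints [14]. The recursion used to analyze it is the folding approximation of a parabola [15]. The new steps are to realize this structure in the sharing market and to exclude every equilibrium at every output.

## V. Conclusion

A large population preserves the flexibility of energy sharing under price anticipation, but the required size depends on the network. For radial networks the threshold is of order $m^2$ prosumers per bus. For homogeneous meshed markets it is exponential in the number of lines in the worst case, and polynomial when the reactances are comparable. The exact base of the exponential remains open, as does a bound independent of the reactances for general disutilities.

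## Appendix

Probabilities refer to uniform $w\in\Omega$, and $\|\cdot\|$ is the Euclidean norm. Every hyperplane section of a unit cube has volume at most $\sqrt2$ [16]. Hence a sum of $n$ independent uniform variables on unit intervals has density at most $\sqrt{2/n}$. In particular, the independent totals $\omega_i$ have densities $p_i\le\rho:=\sqrt{2/N}$. These densities are unimodal, Lipschitz and compactly supported.

### A. Proof of Lemma 1

(i) Normal cones are monotone, so $\Delta\lambda^\top\Delta x\ge0$. Multiplying the change in (2) by $\Delta\lambda$ gives $t\Delta\lambda_i\ge an_i(\Delta\lambda_i)^2$. Thus $a\Delta\lambda_i$ lies between $0$ and $t/n_i$, and $u=t-a\Delta\lambda_i$. This holds from every starting profile, and prices depend on the bids only through $B$. Part (i) follows.

(ii) The one-sided derivatives of the cost with respect to $u$ are $g^\pm=f_k'(d_k)+\lambda_i+s_i^\pm q_k$. At an interior demand we have $g^-\le0\le g^+$, which gives both claims. At the lower end of the range $g^+\ge0$, and we take $s_k=s_i^+$. At the upper end we take $s_k=s_i^-$. A one-point range needs no argument.

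(iii) For admissible $u$, strong convexity gives
$$f_k(d_k+u)-f_k(d_k)+(\lambda_i+s_iq_k)u\ge\mu u^2/2.$$
Since $u\Delta\lambda_i\ge0$, the cost changes by at least
$$\mu u^2/2+q_k(\Delta\lambda_i-s_iu)\ \ge\ \mu u^2/2-\bar q\,\bar s_i|u|. \tag{A.1}$$
The left side is nonnegative for $|u|\le2\kappa$ by hypothesis. The right side is nonnegative for $|u|\ge2\kappa$, because $\bar s_i\le1/a$. ∎

### B. Proof of Proposition 1

Let $r=8\kappa$ and assume (3). Let $d^c$ be the solution of (1), and let $\lambda^c$ be associated nodal prices.

***Zones.*** Call $l$ *slack* if $|\phi_l|<F_l-r$, and *tight* otherwise. Deleting the limit of a slack line does not change the optimum, so that line has spare capacity greater than $r$. The ends of a tight line have different prices, since otherwise $d^c$ would remain optimal without its limit.

A *zone* is a connected component of the graph of slack lines. A zone $Z$ has a single price $\lambda_Z^c$. Let $n_Z$ be its number of users.

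***Price gaps.*** We claim that the price gap across each tight line incident to $Z$ exceeds $\mu r/n_Z$.

Among the lines leading from $Z$ to a higher price, let $l=ij$ with $i\in Z$ have the smallest gap $g$. Delete its limit, and let $\lambda'$ be the new prices. Decompose the change in flow into directed paths that agree with its sign on each line. Each path runs from a bus $\alpha$ whose demand fell to a bus $\gamma$ whose demand rose.

Consider a line other than $l$ on such a path. The old flow was not saturated forward, so $\lambda^c$ does not increase along it. The new flow is not saturated backward, so $\lambda'$ does not decrease along it. Also $\lambda_i'=\lambda_j'$. Therefore
$$\lambda^c_\alpha<\lambda'_\alpha\le\lambda'_\gamma<\lambda^c_\gamma .$$
The path must then cross $l$ from $i$ to $j$, and
$$\lambda_Z^c\le\lambda_\alpha^c<\lambda'_\alpha<\lambda_Z^c+g .$$
If $\alpha\notin Z$, the path enters $Z$ from a bus with a higher price. That price is at least $\lambda_Z^c+g$ and at most $\lambda^c_\alpha$, which is a contradiction.

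So all paths start in $Z$, at buses whose price rose by less than $g$. Hence $r<\phi_l-F_l\le n_Zg/\mu$. Lines leading to lower prices are treated symmetrically, and the claim follows.

***Candidate equilibrium.*** Put $s_Z=1/(a(n_Z-1))\le2/(an_Z)$. For a trial price $v$, let each user in $Z$ minimize $f_k(d_k)+vd_k+s_Zq_k^2/2$ over its range. The minimizer is continuous in $v$ and satisfies $d_k=D_k(v+s_Zq_k)$. It is at least $d_k^c$ at $v=\lambda_Z^c-s_Z\bar q$, and at most $d_k^c$ at $v=\lambda_Z^c+s_Z\bar q$.

Some price $v=\lambda_Z$ therefore preserves the total demand of $Z$, with
$$|\lambda_Z-\lambda_Z^c|\le2\mu\kappa/n_Z,\qquad|d_k-d_k^c|\le4\kappa/n_Z .$$
Flows on tight lines are unchanged. A flow inside $Z$ changes by at most half of $\sum_{k\in Z}|d_k-d_k^c|$, hence by at most $2\kappa$. Set $b_k=q_k+a\lambda_Z$.

Now let one user in $Z$ change its bid by $(1+as_Z)u$, where $|u|\le2\kappa$. Consider the outcome in which this user buys $u$ more, each other user in $Z$ buys $u/(n_Z-1)$ less, and the price of $Z$ rises by $s_Zu$.

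Flows inside $Z$ move by at most another $2\kappa$, so slack lines remain unsaturated. By A2, $s_Z|u|\le4\mu\kappa/n_Z$. The gap between $Z$ and an adjacent zone $Z'$ has therefore moved in total by at most
$$6\mu\kappa/n_Z+2\mu\kappa/n_{Z'}\le\mu r/\min\{n_Z,n_{Z'}\}.$$
The other gaps satisfy the same type of bound. By the claim, applied to both ends of each tight line, no gap changes sign.

The proposed outcome thus satisfies (2), including when $u=0$. Lemma 1(iii) shows that $b$ is a GNE.

***Volume.*** Fix $l=ij$, and condition on all bus totals except $\omega_i$ and $\omega_j$. Without the limit of $l$, dispatch splits $\sigma=\omega_i+\omega_j$ between the two sides of $l$. It minimizes $J_1(G)+J_2(H)$ subject to $G+H=\sigma$, where $J_1$ and $J_2$ are the optimal disutilities of the two sides.

These functions are strictly convex on their domains. So $G(\sigma)$ and $H(\sigma)$ are nondecreasing, and hence 1-Lipschitz. The flow from $i$ to $j$ is $\phi_l=\omega_i-G(\sigma)$. On the event that this problem is feasible, its density at $\phi$ is
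$$\int p_i(\phi+G)\,p_j(H-\phi)\,(G'+H')\,d\sigma\le2\rho .$$
The values of $\phi_l$ that violate (3) have total length at most $32\kappa$. Summing over the $m-1$ lines gives $\mathrm{Loss}\le64\kappa\rho(m-1)$, and $64\sqrt2<91$. ∎

### C. Proof of Proposition 2

***Two tools.*** First, suppose a Borel set meets every line parallel to a unit vector $e$ in a set of diameter at most $\eta$. Then
$$\Pr(\omega\text{ lies in the set})\le\eta\rho\sqrt m. \tag{C.1}$$
Indeed, on each such line the maximum of $p=\prod_ip_i$ is at most half its total variation. Also $\int|\partial_ep|\le2\rho\sum_i|e_i|\le2\rho\sqrt m$.

Second, each subspace $V$ has a constant $\chi$ such that
$$\|y\|\le\chi\|y+Hv\| \tag{C.2}$$
for all $y\in V$, $v\in V^\perp$ and nonnegative diagonal matrices $H$. This is Stewart's bound [17]. To see it, note that the vectors $Hv$ form a finite union of closed faces of orthants. This closed cone meets $V$ only at zero, since $v^\top Hv=0$ implies $Hv=0$. Compactness of the unit sphere of $V$ gives (C.2).

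Let $V_\Phi$ be the direction space of a nonempty face $\Phi$ of $\mathcal P$. It consists of the vectors $Y\theta$ with $\theta$ constant across a certain set of lines. Fix one $\chi\ge1$ for all subspaces of this form. It depends only on $Y$.

***Cells and walls.*** The set $\mathcal G=\{(x,\lambda):x\in\mathcal P,\ \lambda\in\mathcal N(x)\}$ is homeomorphic to $\mathbb R^m$ by (2). It is the union of the *cells* $\Phi\times\mathcal N_\Phi$, where $\mathcal N_\Phi\subseteq V_\Phi^\perp$ is the normal cone of $\Phi$.

A *wall* is a set $\Phi'\times\mathcal N_\Phi$, with $\Phi'$ a facet of $\Phi$. There are at most $2L\,3^L$ walls. They make up the relative boundaries of the cells, and distinct cells meet only in walls. So a connected subset of $\mathcal G$ that avoids the walls lies in one cell.

Define
$$E_i(v)=\sum_{k\text{ at }i}\big(d_k^f+D_k(v)\big),\qquad \hat E_i=E_i-\kappa\tanh,\qquad M(x,\lambda)=\hat E(\lambda)-x .$$
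The map $M$ is injective on $\mathcal G$, because normal cones are monotone and each $\hat E_i$ is strictly decreasing.

Its image is the convex set $\hat E(\mathbb R^m)-\mathcal P$. Indeed, given $\omega'=\hat E(\lambda')-x'$ with $x'\in\mathcal P$, minimize
$$\max_{x\in\mathcal P}x^\top\lambda+\omega'^\top\lambda-\sum_i\int_0^{\lambda_i}\hat E_i .$$
Replacing the maximum by $x'^\top\lambda$ gives a strictly convex lower bound that is minimized at $\lambda'$. So the function is coercive, and its optimality condition supplies a preimage of $\omega'$.

By invariance of domain, $M$ is a homeomorphism onto its image. Hence, with $r=(7+8\chi)\kappa$, the set
$$\mathcal S=\{(x,\lambda)\in\mathcal G:\ \|M(x,\lambda)-\omega\|_\infty\le r\}$$
is connected.

***Existence away from walls.*** Let $w\in W_c$, and choose any $s_i\in[0,\bar s_i]$. Add $s_iq_k^2/2$ to the disutility of each user at bus $i$ and solve (1). The solution and its prices satisfy $(x,\lambda)\in\mathcal G$ and $d_k=D_k(\lambda_i+s_iq_k)$. It follows that
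$$|E_i(\lambda_i)-x_i-\omega_i|\le n_i\bar s_i\bar q/\mu\le2\kappa .$$
The bids $b_k=q_k+a\lambda_i$ produce this outcome.

A deviation with $|u|\le2\kappa$ has $|t|\le4\kappa$. Applying (C.2) to (2) on each linear piece gives $\|\Delta x\|\le\chi|t|$. By A2,
$$|\Delta E_j|\le an_j|\Delta\lambda_j|=|\Delta B_j-\Delta x_j|\le(1+\chi)|t| .$$
So this outcome and all these deviations lie in $\mathcal S$, whatever $s$ was chosen.

Suppose $\mathcal S$ meets no wall, so that it lies in the cell of one face $\Phi$. In that cell, the conditions $\Delta x\in V_\Phi$ and $\Delta\lambda\in V_\Phi^\perp$ together with (2) determine a linear response $\Delta\lambda_i=s_i^\Phi u$. Lemma 1(i) gives $s_i^\Phi\in[0,\bar s_i]$. Choosing $s=s^\Phi$ and applying Lemma 1(iii) yields a GNE.

Therefore the loss is at most the probability that $\mathcal S$ meets a wall.

***Part (a).*** Fix a wall $\Phi'\times\mathcal N_\Phi$ and a unit vector $e\in V_\Phi$ orthogonal to $V_{\Phi'}$. Suppose the sets $\mathcal S$ for both $\omega$ and $\omega+te$ meet this wall. Subtracting the two wall points gives
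$$\|(\Delta x+te)+H\Delta\lambda\|_\infty\le2r,$$
where $\Delta x\in V_{\Phi'}$, $\Delta\lambda\in V_\Phi^\perp$, and $H\Delta\lambda=-\Delta\hat E$ with $H$ nonnegative diagonal. By (C.2),
$$|t|\le\|\Delta x+te\|\le2r\chi\sqrt m .$$
By (C.1), this wall contributes at most $2r\chi m\rho$. Summing over the walls proves (a).

***Part (b), dependence on $L$.*** Let $d$ solve the modified problem above, and let $d^c$ solve (1). Adding their variational inequalities gives
$$\|d-d^c\|\le\kappa\sqrt{mN}/(N-1)\le2\kappa\sqrt{m/N}.$$
So $d$ is interior. We may therefore repeat the existence argument with both $E$ and $\hat E$ replaced by the unconstrained demand $E^0-N\lambda/\mu$, where $E^0$ is a constant vector.

Let $\Pi$ be the Euclidean projection onto $\mathcal P$. Now $x=\Pi(B)$, so $\|\Delta x\|\le|t|$, and $r=14\kappa$ suffices.

Since $M$ is affine, it maps each wall into a hyperplane. Apply (C.1) in the normal direction, with $\eta=2r\sqrt m$. This gives $K\le80\,mL\,3^L$.

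***Part (b), dependence on $\Lambda$.*** On $\mathcal G$ we have $E^0-M=x+N\lambda/\mu$. This sends a wall into the intersection of $\Phi+\mathcal N_\Phi$ and $\Phi'+\mathcal N_{\Phi'}$. These polyhedra are full-dimensional, and $\Pi$ has different ranks on them. It is thus enough to bound the probability that $\Pi$ is not affine on the open ball of radius $R=2r\sqrt m$ about $E^0-\omega$.

First take generic limits, so that the active constraints at each point of $\mathcal P$ are linearly independent. Write the $2L$ constraints as $e_j^\top x\le c_j$, with unit vectors $e_j\perp\mathbf 1$. Let $\Pi_j$ be the projection with constraint $j$ deleted. The multiplier of constraint $j$ is positive exactly on
$$U_j=\{z:\ e_j^\top\Pi_j(z)>c_j\}.$$
Say that $U_j$ *cuts* a ball if the ball meets both $U_j$ and its complement. If no $U_j$ cuts the ball, the set of positive multipliers is constant on it, and $\Pi$ is affine there.

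Each gradient of the piecewise affine function $e_j^\top\Pi_j$ is the projection of $e_j$ onto a subspace $V$ of the form described after (C.2). We claim that it is zero or has norm at least $\delta=1/(\Lambda L\sqrt m)$. This is a distance property of the kind used in [18].

Scale the susceptances into $[1,\Lambda]$. Let $g$ be the multiple of $e_j$ for which $g^\top Y\theta$ is the angle difference across the corresponding line. A DC flow is acyclic, so no line carries more than $\|x\|_1/2$. Thus $\|g\|\le\sqrt m/2$. If $g\not\perp V$, the ends of the line lie in different components of the line set defining $V$. Let $\theta$ be the indicator of one of these two components. Then $Y\theta\in V$, $|g^\top Y\theta|=1$ and $\|Y\theta\|\le2\Lambda L$, which proves the claim.

Consequently $e_j^\top\Pi_j$ is nondecreasing along $te_j+v$ whenever $\|v\|\le t\delta$. If $U_j$ cuts two balls of radius $R$ whose centers differ by $te_j$, it follows that $|t|\le2R/\delta$. By (C.1), the total probability is at most
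$$2L\cdot\frac{2R}{\delta}\cdot\rho\sqrt m\le160\,m^{3/2}L^2\Lambda\,\frac{\kappa}{\sqrt N}.$$

Finally, approximate arbitrary limits by generic ones. The projections converge pointwise, and a pointwise limit of affine maps is affine. Fatou's lemma gives the same bound. ∎

### D. Proof of Proposition 3

***Bounds for both case studies.*** At a GNE, put $\nu_i=\lambda_i-\pi_i$ and $\zeta_i=(x_i-x_i^0)/N$. Let $c_i$ be $-\nu_i/2$ clipped to $[-2,2]$. Lemma 1(ii) gives $|d_k-c_i|\le5.5/198<0.03$. Since $\zeta_i$ is the average of $d_k-\xi_k$ over the bus,
$$|\zeta_i-c_i|\le0.53. \tag{D.1}$$
If $|\zeta_i|\le1.1$, then $c_i=-\nu_i/2$, $|\nu_i|\le3.26$ and $|d_k|\le1.66$. The buyer and the seller are then both interior, so Lemma 1(ii) gives
$$s_i^+=s_i^-=:s_i,\qquad 2d_k+\nu_i+s_iq_k=0\ \text{ for all users at bus } i. \tag{D.2}$$

***Reduction to one pair.*** Consider a GNE of the feeder and a pair $S=S_j$, $T=T_j$. Let $y$ be the flow from $S$ to $T$, and put $\eta=(y-N)/N\le0$. The neighboring lines have limit $1$, so $|\zeta_T-\eta|$ and $|\zeta_S+\eta|$ are at most $0.02$.

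If $\eta<0$, then $\lambda_T\le\lambda_S$ and $c_T\ge c_S$, and (D.1) gives $\eta\ge-0.55$. Hence $y>0$, and (D.2) holds at every bus.

Since $|\nu_i|\le3.26$, the price rises strictly across every line of limit $1$. These lines remain saturated under small changes of bids, so each pair clears locally as a two-bus market.

If $y=N$ and $\lambda_T=\lambda_S$, then $s_T^+=1/(N-1)$ and $s_T^-=1/(2N-1)$, contrary to (D.2). Two cases remain, and in each the two buses have the same slope $s$:

1. $y<N$, $\lambda_T=\lambda_S$ and $s=1/(2N-1)$.
2. $y=N$, $\lambda_T>\lambda_S$ and $s=1/(N-1)$.

***The excluded outputs.*** Let $X=x_T^0-x_S^0\in[2N-2,2N]$ and $\Xi=\sum_{k\text{ at }S}\xi_k-\sum_{k\text{ at }T}\xi_k$. Summing (D.2) over each bus and subtracting gives
$$\Xi=\frac{sX}{2}+(2+s)(y-N)+\frac N2(\lambda_T-\lambda_S).$$
In case 1, $\Xi<N/(2N-1)<0.51$. In case 2, $\Xi>1$. So no GNE exists if any pair has $\Xi\in[0.51,1]$.

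The variable $\Xi$ has variance $N/6$ and a symmetric unimodal density $p\le1/\sqrt N$. By Chebyshev's inequality,
$$\tfrac56\le\Pr(|\Xi|\le\sqrt N)\le2/\sqrt N+2\sqrt N\,p(1).$$
Thus $p(1)\ge0.31/\sqrt N$, and $\Pr(0.51\le\Xi\le1)\ge1/(7\sqrt N)$. The $m/2$ pairs are independent, so
$$\mathrm{vol}(W_a)\le\big(1-1/(7\sqrt N)\big)^{m/2}\le e^{-m/(14\sqrt N)} .\qquad∎$$

### E. Proof of Proposition 4

The network has $4\ell+1$ lines, and $W_c=\Omega$ by Section IV-A. Note that $N$ is a multiple of $h$, and that $h<1/(64N)$. Let $C$ be the piecewise linear interpolant of $v^2$ on the grid $h\mathbb Z$.

***The ladder produces $C$.*** The line limits imply
$$|y_0|\le N,\qquad|y_{j+1}-y_j|\le R_j,\qquad|y_{j+1}+y_j|\le2N-R_j .$$
Conversely, every such sequence is realized by $\theta_{S_j}=-\theta_{T_j}=y_j/2$. With $v_j=N-y_j$, these constraints become
$$0\le v_0\le2R_0,\qquad|v_{j+1}-v_j|\le R_j,\qquad R_j\le v_j+v_{j+1}\le4N-R_j .$$
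They imply $v_{j+1}\ge|v_j-R_j|$. Taking equality at every level is feasible, and it gives $v_j\in[0,2R_j]$ and $v_1=|y_0|$.

Define $C_\ell(v)=hv$ and, for $1\le j<\ell$,
$$C_j(v)=2R_jv-R_j^2+C_{j+1}(|v-R_j|).$$
The Lipschitz constant of $C_{j+1}$ is at most $\sum_{i>j}2R_i<2R_j$, so each $C_j$ is increasing. By backward induction, the equality sequence minimizes $\sum_{j\ge1}2R_jv_j$ for given $y_0$. The minimum is $C_1(|y_0|)$ plus a constant.

For $j<\ell$, the number $R_j$ is a multiple of $h$. Comparing values at grid points therefore gives $C(v)=2R_jv-R_j^2+C(|v-R_j|)$. Since $C_\ell=C$ on $[0,h]$, induction gives $C_j=C$ on $[0,2R_j]$. By (4), for each $y_0\in[-N,N]$,
$$\min\{-N\pi^\top Y\theta:\ \theta\text{ feasible},\ \theta_{S_0}-\theta_{T_0}=y_0\}=C(y_0)+\text{const}. \tag{E.1}$$

***Market clearing.*** Write $S=S_0$, $T=T_0$, $\tilde B=B-N\pi$ and $z=\tilde B_S-\tilde B_T$. Suppose $\|\tilde B\|_\infty\le3N$. The operator minimizes
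$$\tfrac12\|x\|^2-\tilde B^\top x-N\pi^\top x\quad\text{over }\mathcal P .$$
The lines of susceptance $\epsilon$ contribute at most $2\epsilon N$ to each $|x_i|$. So the first two terms differ from $y_0^2-zy_0$ by at most $10m\epsilon N^2$.

Let $\hat y(z)$ minimize $y^2-zy+C(y)$ on $[-N,N]$. By (E.1) and strong convexity, the cleared value of $y_0$ satisfies $(y_0-\hat y(z))^2\le20m\epsilon N^2$. The choice of $\epsilon$ then gives
$$|x_S-\hat y(z)|\le h/16,\qquad|x_T+\hat y(z)|\le h/16. \tag{E.2}$$

At $y=ih$, the subdifferential of $y^2+C(y)$ is $[(4i-1)h,(4i+1)h]$. Hence
$$\hat y(z)=z/4+\psi(z)\quad\text{for }|z|\le4N, \tag{E.3}$$
where $\psi$ is the triangular wave of period $4h$ with extreme values $\psi(\mp h)=\pm h/4$.

***Location of a possible GNE.*** Suppose a GNE exists at some $w\in\Omega$. The line limits give $|x_i|\le1.1N$, so (D.2) holds at every bus.

Since $\tilde B_i=x_i+N\nu_i$, inequality (D.1) gives $|\tilde B_i+x_i|\le1.06N$. Thus $\|\tilde B\|_\infty\le2.16N$, and (E.2) gives $|z+2\hat y(z)|\le2.12N+h/8$. Since $z\hat y(z)\ge0$, we obtain $|z|\le2.2N$.

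Consequently (E.2) and (E.3) remain valid after any bid change $|t|\le4h$ at bus $S$. Such a change is admissible, because $|d_k|\le1.66$ and $|u|\le|t|$.

***A profitable deviation.*** For such a change, $\Delta\lambda_S=(t-\Delta x_S)/N$ and $u=t-\Delta\lambda_S$. By (D.2), the user's cost changes by
$$\Delta\Gamma=-s_Sq_kt+(1+s_S)q_k\Delta\lambda_S+tu,\qquad\text{where } tu\le t^2 .$$

Suppose $\psi(z)\le0$, and let $k$ be the buyer at $S$. Choose $t_1\in[0,4h)$ with $\psi(z+t_1)=h/4$. Average over the two deviations $t_1$ and $t_1-4h$, with weights that make $\mathbb E\,t=0$. Then $\mathbb E\,t^2=t_1(4h-t_1)\le4h^2$.

By (E.2) and (E.3), $\mathbb E\,\Delta x_S\ge h/4-h/8$, so $\mathbb E\,\Delta\lambda_S\le-h/(8N)$. Since $q_k\ge\frac12$,
$$\mathbb E\,\Delta\Gamma\le-\frac{h}{16N}+4h^2<0 .$$
One of the two deviations therefore strictly lowers the buyer's cost.

If $\psi(z)>0$, use the seller and choose $t_1$ with $\psi(z+t_1)=-h/4$. Then $\mathbb E\,\Delta\lambda_S\ge h/(8N)$ and $q_k\le-\frac12$, and the same inequality follows.

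Both cases contradict the definition of a GNE. Hence $W_a=\emptyset$. ∎
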